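# On the Number of Experts in Functionally Equivalent Mixture-of-Experts Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a Mixture-of-Experts (MoE) layer with $n$ experts, how many experts can another layer computing the same function have? Existing equivalence theorems answer $n$, but they require both layers to be nondegenerate. We require this of the given layer only, discount duplicated and unused experts, and determine every possible size. For dense gating, the sizes obey an explicit arithmetic criterion with gaps up to about $\sqrt2\,n^{3/2}$. For Top-1 gating, they are $n$ and all integers from $2n-2$ on. For Top-2 gating, they are exactly $n$ and $n^2$. For Top-$k$ gating with $3\le k<n$, and for the shared-expert variant, only $n$ occurs. The value $n^2$ comes from a one-parameter symmetry of every Top-2 layer. We prove that it is the only nontrivial way to enlarge a nondegenerate sparse layer with $2\le k<n$. As a consequence, zero-loss students of such a layer with distinct scores are linearly connected up to permutation at every size, while dense students can be disconnected.

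## 1 Introduction

A feedforward network can absorb any number of extra neurons without changing its function. An extra expert is harder to absorb, because it enters the softmax normalization and competes for selection. It is therefore unclear which larger MoE layers can reproduce a given one. We call the given layer the *teacher* and the second layer the *student*.

**Functional Equivalence.** Identifiability of probabilistic MoE models is studied in [2, 3]. For MoE layers with ReLU experts, Tran et al. [1] prove that equivalent models have equally many experts and differ by a permutation and a gate translation. They treat dense gating and Top-$k$ gating with $k>1$, and impose their hypotheses on both models. They also define a weight space containing all sizes at once. We ask which sizes a single function occupies in that space.

**Overparameterization.** Şimşek et al. [4] describe the zero-loss set of a feedforward student that is wider than its teacher. For dense softmax gating, Zhang and Zhang [5] observe that multiplying the numerator and denominator by $1+e^{vx}$ doubles the experts and preserves the model. Boix-Adserà and Rigollet [6] prove approximation lower bounds between sparse layers of different granularity. These results do not determine the sizes of equivalent MoE layers.

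**Gap Phenomena.** Ebenfelt's sum-of-squares conjecture was proved by Wang, Yue and Zhou [7], building on [8]. It restricts the number of terms in a multiple of $y_1+\dots+y_n$ with nonnegative coefficients, which gives a necessary condition in our dense case. For $n=8$, that condition excludes nothing from 25 on, whereas we show that 25 and 27 are impossible. The exact pattern is the one found by Griggs et al. [9] for shadows of set families, and we adapt part of their argument. Our Top-1 gap parallels the fact that a decomposable $d$-polytope has at least $2d$ vertices (see [10]).

**Contribution.** Our results are summarized below. Effective size is defined in Section 2.

| Gating | Possible effective sizes | Example: $n=8$ |
|---|---|---|
| Dense | criterion of Theorem 4.1 | 8, 15, 16, 21–24, 26, all $N\ge28$ |
| Top-1 | $n$ and all $N\ge 2n-2$ | 8, all $N\ge14$ |
| Top-2 | $n$ and $n^2$ | 8, 64 |
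| Top-$k$, $3\le k<n$ | $n$ | 8 |
| Shared-expert, $1\le k<n$ | $n$ | 8 |

1. Section 3 gives two symmetries that change the number of experts.
2. Section 4 establishes the table and classifies all students of a Top-$k$ teacher with $2\le k<n$.
3. Section 5 draws the consequences for linear mode connectivity.

The main proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mixture-of-Experts Architectures

An *expert* is a continuous piecewise affine map $\mathcal E:\mathbb R^d\to\mathbb R^d$, such as a ReLU network of any width. We treat experts as functions. A model is a tuple $\phi=(W_i,b_i,\mathcal E_i)_{i=1}^n$ with *gate vectors* $W_i\in\mathbb R^d$ and *scores* $z_i(x)=W_ix+b_i$. Put $y_i=e^{z_i}$ and $W=\{W_1,\dots,W_n\}$.

Let $T(x)$ index the $k$ largest scores, with ties resolved in favor of smaller indices. The dense, sparse and shared-expert (DeepSeekMoE) layers of [1] are

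$$
\mathcal D=\frac{\sum_{i=1}^n y_i\mathcal E_i}{\sum_{i=1}^n y_i},\qquad
\mathcal S_k=\frac{\sum_{i\in T(x)} y_i\mathcal E_i}{\sum_{i\in T(x)} y_i},\qquad
\mathcal M_k=\mathcal E_0+\frac{\sum_{i\in T(x)} y_i\mathcal E_i}{\sum_{i=1}^n y_i},
$$

where $\mathcal E_0$ is the shared expert. A *translation* adds one affine function to all scores. Primes denote the student's parameters.

### 2.2 Effective Size and Spectrum

Two layers are *equivalent* if they agree almost everywhere. An expert of $\mathcal S_k$ is *dead* if it is selected only on a null set. The *effective size* of a layer is its number of distinct gate vectors, where for $\mathcal S_k$ we ignore dead experts. The *spectrum* of a teacher is the set of effective sizes of equivalent students with the same gating rule.

In a dense layer, experts with a common gate vector can be *merged* by adding their weights $e^{b_i}$ and taking their weighted mean.

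## 3 Size-Changing Symmetries of Mixture-of-Experts

Both constructions in this section hold for all parameter values.

**Proposition 3.1 (Products).** *Let $A=\sum_{s\in S}a_se^{sx}$, where $S$ is finite and nonempty and all $a_s>0$. Define $A*\phi$ to have one expert for each gate vector $u\in S+W$, with*

$$
e^{b_u}=\sum_{s+W_i=u}a_se^{b_i},\qquad \mathcal E_u=e^{-b_u}\sum_{s+W_i=u}a_se^{b_i}\mathcal E_i .
$$

*Then $\mathcal D(\cdot\,;A*\phi)=\mathcal D(\cdot\,;\phi)$.*

Indeed, the numerator and denominator are both multiplied by $A$. This is the replication of [5], followed by merging.

**Proposition 3.2 (Squares).** *For $p>1$, let $\phi^{[p]}$ have $n^2$ experts indexed by pairs $(i,j)$, with scores $pz_i+z_j$ and expert functions $\mathcal E_j$. Then $\mathcal S_2(\cdot\,;\phi^{[p]})$ is equivalent to $\mathcal S_2(\cdot\,;\phi)$.*

*Proof.* Order the pairs lexicographically. Suppose that $\phi$ ranks $a$ first and $b$ second at $x$. If $z_a>z_b$, every pair with $i\ne a$ has score at most $pz_b+z_a<pz_a+z_b$. Hence $(a,a)$ and $(a,b)$ are selected. If $z_a=z_b$, the tie rule selects the same pairs. The common term $pz_a$ cancels in the softmax. ∎

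The router of $\phi^{[p]}$ has the product-key form of [11], with two proportional sets of keys.

## 4 Functional Equivalence across Model Sizes

From now on $n\ge3$, and the teacher satisfies two conditions.

* **(A1)** The vectors $W_1,\dots,W_n$ are affinely independent.
* **(A2)** No two of $\mathcal E_1,\dots,\mathcal E_n$ agree on a nonempty relatively open subset of a hyperplane.

Nothing is assumed about the student.

### 4.1 The Spectrum of a Mixture-of-Experts

**Theorem 4.1 (Dense gating).** *For $N\ge1$, put $m=\lceil N/n\rceil$ and write, uniquely,*

$$
N=mn-\binom r2-t,\qquad 0\le t<r .
$$

*Then $N$ belongs to the spectrum of $\mathcal D(\cdot\,;\phi)$ if and only if*

$$
r\le m\quad\text{and}\quad t\le\binom{m-r+1}{2}. \tag{1}
$$

*Moreover, every equivalent student of effective size less than $\binom{n+1}2$ becomes a product $A*\phi$ after merging.*

Since $\binom r2+t<n$, the largest $m$ for which (1) can fail is $\sqrt{2n}+(8n)^{1/4}+O(1)$. The largest impossible size is therefore $\sqrt2\,n^{3/2}+8^{1/4}n^{5/4}+O(n)$, as for the shadows in [9].

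For sparse gating, we also let the student select a different number of experts. A *$q$-fold clone* of a sparse model replaces each expert by $q$ experts with the same score, whose mean agrees with that expert almost everywhere on its selection region. Selecting $qk$ experts in the clone reproduces the original layer.

**Theorem 4.2 (Sparse gating).** *Let $2\le k<n$ and $1\le k'\le n'$. Then $\mathcal S_{k'}(\cdot\,;\phi')$ is equivalent to $\mathcal S_k(\cdot\,;\phi)$ if and only if, after a translation and with $q=k'/k$, one of the following holds:*

1. *$\phi'$ is a $q$-fold clone of $\phi$.*
2. *$k=2$, and the experts of $\phi'$ that are not dead form a $q$-fold clone of $\phi^{[p]}$ for some $p>1$.*

*Thus the spectrum is $\{n,n^2\}$ for $k=2$ and $\{n\}$ for $k\ge3$.*

Case 1 leaves no room even for dead experts. When $k'=k\ge3$, the student must have exactly $n$ experts. When $k'=k=2$, it has either $n$ or at least $n^2$. Every $n'\ge n^2$ occurs, since experts with score $pz_1+z_2-1$ can be added to $\phi^{[p]}$ and are dead. In particular, the Top-$k$ function classes are not nested in the number of experts.

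**Theorem 4.3 (Top-1 gating).** *The spectrum of $\mathcal S_1(\cdot\,;\phi)$ is $\{n\}\cup\{N:N\ge2n-2\}$.*

**Theorem 4.4 (Shared-expert gating).** *Let $1\le k<n$. If $\mathcal M_{k'}(\cdot\,;\phi')$ is equivalent to $\mathcal M_k(\cdot\,;\phi)$, then the gate vectors of $\phi'$ form a translate of $W$.*

Theorem 4.1 is proved in Appendix B and the others in Appendix C. Except for Top-1 gating, the proofs first show that the student's denominator is locally a multiple of the teacher's. In the dense case, we bound the number of terms of the multiplier. In the sparse case, we follow it across routing boundaries, where the jump of the teacher forces its exponents onto a line.

### 4.2 Role of the Assumptions

Condition (A1) is the gate assumption of [1, Theorem 4.2]. It is generic when $n\le d+1$. Condition (A2) holds for almost every choice of output biases. Indeed, each affine piece of $\mathcal E_i-\mathcal E_j$ then has at most one zero, and $d\ge2$.

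**Dense gating.** The proof of Theorem 4.1 uses only pairwise distinct experts and affine independence of the $W_i$ over $\mathbb Q$. It therefore covers generic teachers for all $n\ge3$ and $d\ge1$. Distinct experts and distinct gate differences, the dense hypotheses of [1], do not suffice when imposed on the teacher alone. With $y=e^x$,

$$
\frac{1+y}{3+2y+y^3}=\frac{2+y}{6+y+y^2+y^3}
$$

equates such a teacher of size 3 with a student of size 4.

Our dense constructions average at most two teacher experts, so doubling the expert width suffices. Our sparse constructions reuse the teacher's experts unchanged.

**Sparse gating.** Condition (A2) cannot be weakened to the strong distinctness of [1], which asks that experts differ on a dense set. Take $\mathcal E_i=z_iv$ with $v\neq0$. The Top-2 model with scores $z_i+z_j$ and experts $\min(z_i,z_j)v$, for $i\le j$, is equivalent to this teacher and has size $\binom{n+1}2$.

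## 5 Linear Mode Connectivity of Equivalent Students

Let the loss be the mean squared distance to the teacher on standard Gaussian inputs. It vanishes exactly on equivalent students. We interpolate gating parameters linearly and experts as functions. For affine experts, this is ordinary interpolation in weight space.

**Corollary 5.1.**

1. *Let $2\le k<n$. Any two zero-loss Top-$k$ students with equally many experts, each having pairwise distinct scores, are joined by a zero-loss segment after a permutation.*
2. *For dense gating, there are two zero-loss students with $2n-1$ experts that are joined by no continuous zero-loss path, under any permutation.*

The proof is in Appendix D. Part 1 confirms, for zero-loss sparse students of every size, the proposal in [1] that permutations suffice to align routers. Part 2 shows that the exact analogue fails for dense gating.

## 6 Conclusion

We determined the spectrum of a nondegenerate MoE layer under dense, sparse and shared-expert gating. Among the Top-$k$ rules with $2\le k<n$, only Top-2 admits a nontrivial enlargement, and that enlargement squares the number of experts. Our results concern exact equivalence on $\mathbb R^d$. They do not cover approximate equivalence, smooth activations, or sparse teachers with $n>d+1$.

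---

# Appendix

## A Exponential Sums

An *exponential sum* is a finite sum $F(\xi)=\sum_uF[u]e^{u\xi}$ with $u\in\mathbb R^d$. Its support is $\{u:F[u]\ne0\}$, and $|F|$ is the size of its support. We call $F$ a *monomial* if $|F|=1$. We use two standard facts.

* **(F1)** Distinct exponentials are linearly independent over the polynomials on every open ball (see [1, Appendix B]).
* **(F2)** For a $\mathbb Q$-linear map $\lambda:\mathbb R^d\to\mathbb R$, the maximum of $\lambda$ on the support is additive under products of nonzero sums. So is the minimum.

Fact (F2) holds because exponential sums form an integral domain, so the extreme parts multiply. In particular, if a nonzero product is supported on a line, each factor is supported on a parallel line.

Given index sets $T$ and $T'$, put

$$
Q=\sum_{i\in T}y_i,\qquad P_x=\sum_{i\in T}\mathcal E_i(x)\,y_i,
$$

and define $Q'$ and $P'_x$ likewise. Here $P_x$ is a vector-valued exponential sum in $\xi$, with the experts frozen at $x$.

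**Lemma A.1 (Multiplier).** *Suppose that $P_x(x)/Q(x)=P'_x(x)/Q'(x)$ almost everywhere on a nonempty open set $C$. Then $QP'_x=Q'P_x$ for every $x\in\overline C$.*

*Suppose also that the $W_i$, $i\in T$, are affinely independent over $\mathbb Q$, and that the values $\mathcal E_i(x)$, $i\in T$, are not all equal at some $x\in\overline C$. Then there is an exponential sum $A$ with*

$$
Q'=AQ,\qquad P'_x=AP_x\quad(x\in\overline C). \tag{2}
$$

*Proof.* Clear denominators on a ball in $C$ where all experts are affine. By (F1), for every $u$ and every $x$ in that ball,

$$
\sum_{W_i+W'_j=u}e^{b_i+b'_j}\big(\mathcal E_i(x)-\mathcal E'_j(x)\big)=0 .
$$

Such balls have dense union in $C$, so continuity gives the first claim.

For the second, choose a point and an output coordinate giving $QP'=Q'P$ with $P=\sum c_iy_i$ and the $c_i$ not all equal. Say $1\in T$, and let $\Lambda$ be the group generated by the $W_i-W_1$, $i\in T$. The sums supported on $\Lambda$ form a Laurent polynomial ring in the variables $y_i/y_1$, $i\ne1$. In this ring, the linear polynomial $Q/y_1$ is prime and does not divide $P/y_1$.

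Split $Q'$ and $P'$ according to cosets of $\Lambda$. The identity $QP'=Q'P$ holds for each coset separately, so $Q$ divides each part of $Q'$. Hence $Q'=AQ$, and cancelling $Q$ gives $P'_x=AP_x$. ∎

## B Results on Dense Gating

Assume only that the experts are pairwise distinct and that the $W_i$ are affinely independent over $\mathbb Q$. A sum of two, or of three, gate vectors then determines its multiset of indices. In particular, distinct translates of $W$ share at most one point.

Put $f_n(m)=mn-\binom m2$. On the integers, $f_n$ increases for $0\le m\le n$ and has maximum $f_n(n)=\binom{n+1}2$.

### B.1 Two Counting Lemmas

**Lemma B.1.** *Let $n\ge1$, $Q=\sum_{i\le n}y_i$ and $P=\sum_{i\le n}c_iy_i$, with distinct real $c_i$. For $A\ne0$, put $w(A)=|\operatorname{supp}AP\cup\operatorname{supp}AQ|$. Then*

$$
w(A)\ge f_n(\min(|A|,n)).
$$

*Proof.* Let $\nu_u$ count the representations $u=s+W_i$ with $s\in\operatorname{supp}A$. The vectors $(1,c_i)$ are pairwise linearly independent, so $w(A)$ counts every $u$ with $\nu_u\in\{1,2\}$. Hence

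$$
w(A)\ge\sum_u\Big(\nu_u-\binom{\nu_u}2\Big)\ge n|A|-\binom{|A|}2 .
$$

This settles $|A|\le n$. The case $n=1$ is trivial. For $|A|>n\ge2$, we induct on $n$ and then on $|A|$, slicing along one variable as in [12].

Translating the exponents and replacing $P$ by $P-c_nQ$ preserve $w$. We may thus assume $W_1=0$ and $c_n=0$. Grade exponents by a $\mathbb Q$-linear map equal to $0$ on $W_1,\dots,W_{n-1}$ and to $1$ on $W_n$. Let $A_0$ and $A_1$ be the lowest and highest homogeneous parts of $A$.

The lowest layer of $(AP,AQ)$ is $(A_0P,A_0(Q-y_n))$. By induction, it has at least $f_{n-1}(\min(|A_0|,n-1))$ points. There are three cases.

*Case 1: $A=A_0$.* The lowest layer has at least $\binom n2$ points, and $Ay_n$ contributes more than $n$ others.

*Case 2: $A\ne A_0$ and $|A_0|\ge n-1$.* The lowest layer again has at least $\binom n2$ points. Two distinct higher layers contain the supports of $A_1P$ and $A_1y_n$. By (F2), a $\mathbb Q$-linear map constant on $\operatorname{supp}A_1P$ is constant on $\operatorname{supp}P=\{W_1,\dots,W_{n-1}\}$. Comparing affine dimensions over $\mathbb Q$ gives $|A_1P|\ge n-1$. The total is at least $\binom n2+(n-1)+1=\binom{n+1}2$.

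*Case 3: $a=|A_0|\le n-2$.* Put $B=A-A_0$. Since $|B|\ge n+1-a$, induction gives $w(B)\ge\binom{n+1}2-\binom a2$. Above the lowest layer, $(AP,AQ)$ equals $(BP,BQ+A_0y_n)$. Therefore

$$
w(A)\ge f_{n-1}(a)+w(B)-a\ge\binom{n+1}2+a(n-1-a)\ge\binom{n+1}2. \qquad∎
$$

The next proof begins with the decomposition of [9, Lemma 2.3] and ends with Mantel's degree count.

**Lemma B.2.** *Let $|S|=m\ge1$, and write its deficit $e=mn-|S+W|$ as $\binom r2+t$ with $0\le t<r$. Then (1) holds.*

*Proof.* Since $e\le\binom m2$, we have $r\le m$. Put $j=m-r$ and $h(\rho)=\binom\rho2+\binom{m+1-\rho}2$. Suppose that $t>\binom{j+1}2$. Then

$$
e>h(r),\qquad r\ge\binom{j+1}2+2\ge\max(j+1,\,3j-1).
$$

Choose $v$ maximizing $\rho=|S\cap(v+W)|$. These $\rho$ points have deficit $\binom\rho2$.

If $s\notin v+W$, then $s+W$ meets $v+W+W$ at most once. Indeed, suppose that $s+W_l=v+W_a+W_b$ and $s+W_{l'}\in v+W+W$ with $l'\ne l$. Comparing triple sums gives $l\in\{a,b\}$, so $s\in v+W$.

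Now add the remaining points of $S$ one at a time. The $i$-th raises the deficit by between $0$ and $i$, so $\binom\rho2\le e\le h(\rho)$. Thus $\rho\le r$. Since $h$ is convex and $h(j+1)=h(r)<e$, it follows that $\rho\le j$.

For each $u\in S+W$, join the points of $S\cap(u-W)$ by a path. This gives a simple graph on $S$ with $e$ edges. The edges of a triangle come from relations

$$
s+W_a=s'+W_b,\qquad s'+W_{a'}=s''+W_{b'},\qquad s''+W_{a''}=s+W_{b''},
$$

where $a\ne b$, $a'\ne b'$ and $a''\ne b''$. Adding them shows that $\{a,a',a''\}=\{b,b',b''\}$ as multisets. If $b=a'$, all three edges come from the same $u$, which is impossible in a path. Hence $b=a''$, and all three vertices lie in $(s-W_b)+W$.

This translate is determined by the edge $ss'$, so each edge lies in at most $\rho-2$ triangles. The degrees of its ends therefore sum to at most $m+\rho-2$. Summing over edges and applying Cauchy–Schwarz gives

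$$
4e\le m(m+\rho-2)\le(r+j)(r+2j-2)=4h(r)-\big(r(r-3j)+4j\big).
$$

The last bracket is nonnegative because $r\ge3j-1$. This contradicts $e>h(r)$. ∎

### B.2 Proof of Theorem 4.1

We classify the small students, deduce that (1) is necessary, and construct every permitted size.

**Step 1.** Let an equivalent student have effective size $N<\binom{n+1}2$. Lemma A.1 gives (2) for all $x$. Choose a linear functional on experts, formed from finitely many point evaluations, that takes distinct values $c_i$ on the $\mathcal E_i$. Applying it to (2) gives $\operatorname{supp}AP\subseteq\operatorname{supp}Q'$. Thus $N=w(A)$.

By Lemma B.1, the set $S=\operatorname{supp}A$ has fewer than $n$ points. For each $s\in S$, the other translates therefore miss some point $s+W_i$. At that point, $Q'$ has coefficient $A[s]e^{b_i}$, so $A[s]>0$. By (2), the merged student is $A*\phi$, and $N=|S+W|$.

**Step 2.** Put $e=\binom r2+t<n$, and let $j\ge0$ be least with $t\le\binom{j+1}2$. Condition (1) says that $m\ge r+j$. We claim that

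$$
\binom{r+j}2\le2e. \tag{3}
$$

This is clear if $j=0$. Otherwise $r>t\ge\binom j2+1$, which gives $r-j\ge j-1$. Hence

$$
2e-\binom{r+j}2\ge\binom{r-j}2-j+2\ge0 .
$$

Suppose that $N$ occurs although $m<r+j$. By (3), $\binom{m+1}2<e+n$, so $N<f_n(m+1)\le\binom{n+1}2$. Step 1 gives $N=|S+W|$ with $|S|<n$. The inequalities $f_n(|S|)\le N\le n|S|$ then force $|S|=m$. This contradicts Lemma B.2.

**Step 3.** Suppose that $m\ge r+j$. It suffices to find a set $S$ with $r+j$ points and deficit $e$. We can then add $m-r-j$ distant points and apply Proposition 3.1.

If $t=0$, take $S=\{W_1,\dots,W_r\}$. If $e=2$, take a three-term progression with difference $W_1-W_2$.

Otherwise $r\ge3$ and $t=\binom j2+a$ with $1\le a\le j<r$, so $n\ge e+1\ge r+j+1$. Following the two-star construction of [9], choose index sets with $|I|=r$, $|J|=j$ and $|I\cap J|=a$. Choose distinct indices $\alpha,\beta\notin I\cup J$, and put

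$$
S=\{W_\alpha+W_i:i\in I\}\cup\{W_\beta+W_i:i\in J\}.
$$

The two parts have deficits $\binom r2$ and $\binom j2$. Their sumsets with $W$ share exactly the $a$ points $W_\alpha+W_\beta+W_i$ with $i\in I\cap J$. The total deficit is $e$. ∎

## C Results on Sparse Gating

### C.1 Crossing a Routing Boundary

Consider all hyperplanes on which two teacher scores, or two student scores, with different gate vectors agree. The components of their complement are *chambers*. Both selected sets are constant on each chamber.

A *crossing* is a point $x_0$ on exactly one of these hyperplanes, $H$, at which the $\mathcal E_i(x_0)$ are pairwise distinct. By (A2), crossings are dense in each hyperplane. Any two chambers meeting a connected open set are therefore linked by a chain of crossings in that set. By (A1), the teacher's score differences can be prescribed freely. We write $K_i$ for the open region where $z_i$ is strictly largest.

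Let $C$ and $C^*$ be the two chambers at a crossing. An expert *switches* if it is selected on exactly one of them. Every leaving expert exchanges rank with every entering expert, so their scores agree on $H$. Equally many experts leave and enter. We obtain:

* **(W)** The scores of all switching student experts agree on $H$. Their gate vectors lie on a line $L$ normal to $H$.

If no expert switches, let $L$ be any such line. The same argument applies to the teacher, where (A1) allows at most one pair to switch.

Now let $2\le k<n$. Lemma A.1 assigns a multiplier $A=Q'/Q>0$ to each chamber. Stars denote objects on $C^*$.

**Lemma C.1.** *At a crossing, the following hold.*

1. *If $T=T^*$ and $A\ne A^*$, then $k=2$. Writing $T=\{i,j\}$, the vector $W_i-W_j$ is normal to $H$. The sum $A-A^*$ vanishes on $H$ and is supported on a line parallel to $W_i-W_j$.*
2. *If $T=R\cup\{a\}$ and $T^*=R\cup\{b\}$ are different, then $A=A^*$. This sum is supported on a line parallel to $W_a-W_b$.*

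*Proof.* Apply to $P_{x_0}$ and $P^*_{x_0}$ a linear functional taking distinct values $c_i$ on the $\mathcal E_i(x_0)$. Call the results $P$ and $P^*$. By (2) and (W), the sums

$$
D=AQ-A^*Q^*,\qquad M=AP-A^*P^*
$$

are supported on $L$, and $D$ vanishes on $H$.

In part 1, we have $D=(A-A^*)Q$. The claims follow from (F2), (A1) and $Q>0$.

In part 2, the line $L$ is parallel to $W_a-W_b$. We have $A\Delta=MQ^*-DP^*$, where

$$
\Delta=PQ^*-QP^*=(c_a-c_b)y_ay_b+\sum_{i\in R}\big[(c_a-c_i)y_a+(c_i-c_b)y_b\big]y_i .
$$

The terms displayed have distinct exponents and nonzero coefficients.

Let $\lambda$ be a real linear functional with $\lambda(W_a)=\lambda(W_b)$. Its values on $\operatorname{supp}\Delta$ are exactly $\lambda(W_a)+\lambda(W_i)$ for $i\in T^*$. Its values on $\operatorname{supp}A\Delta$ are among $\lambda(L)+\lambda(W_i)$ for $i\in T^*$. Comparing maxima and minima with (F2) shows that $\lambda=\lambda(L)-\lambda(W_a)$ on $\operatorname{supp}A$.

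Thus $A$ is supported on the line $L-W_a$. By symmetry, $A^*$ is supported on $L-W_b$, which is the same line. Take $i\in R$. By (A1), the part of $D$ on the line $L-W_a+W_i\ne L$ is $(A-A^*)y_i$. This part vanishes, so $A=A^*$. ∎

We also use two observations about the student's ranking.

* **(R1)** Experts with a common gate vector $u$ have the same relative order at every input. The selected ones form an initial segment of that order, which is determined by the coefficient $Q'[u]$. If two adjacent chambers have the same $Q'[u]$, they therefore have the same $P'_{x_0}[u]$.
* **(R2)** Suppose that $u\in\operatorname{supp}Q'$ on every chamber in $V=\{z_1>\dots>z_n\}$, and that a student gate vector $\tilde u$ is in $\operatorname{supp}Q'$ on none of them. Then $u\xi\ge\tilde u\xi$ whenever $W_1\xi>\dots>W_n\xi$. This follows by moving to infinity in direction $\xi$ from a chamber in $V$.

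### C.2 Proof of Theorem 4.2

Sufficiency follows from Proposition 3.2. For necessity, Steps 1–3 determine the multipliers, Step 4 recovers the student, and Step 5 treats dead experts.

**Step 1.** If $k\ge3$, Lemma C.1 shows that all chambers have the same multiplier. It is supported on a line parallel to $W_a-W_b$ for every pair $a\ne b$. Since $n\ge3$, it is a monomial. After a translation it equals $1$, and we proceed to Step 4.

Let $k=2$. We show that the multiplier is constant on $K_i$. Put $\gamma=z_i-\max_{j\ne i}z_j$. By Lemma C.1, the multiplier can change inside $K_i$ only at finitely many values of $\gamma$. For an open interval $I$, the set $\{\gamma\in I\}$ is homeomorphic to $I\times\mathbb R^{d-1}$ and hence connected. The multiplier therefore depends only on $\gamma$.

Suppose that it jumps at $\gamma=t>0$. For each $j\ne i$, the same jump occurs at a crossing where $j$ ranks second. The jump is then supported on a line parallel to $W_i-W_j$ for every $j\neq i$, so it is a monomial. But it also vanishes on a hyperplane, which is impossible.

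Write $A_i$ for the multiplier on $K_i$. Lemma C.1 now gives two properties.

* **(a)** $A_i$ is supported on a line parallel to $W_a-W_b$, for all distinct $a,b\ne i$.
* **(b)** $A_i-A_j$ is supported on a line parallel to $W_i-W_j$ and vanishes on $\{z_i=z_j\}$.

**Step 2.** We show that each $A_i$ is a monomial. First observe that monomials $g_1,\dots,g_n$ with $g_i=g_j$ on $\{z_i=z_j\}$ have the form

$$
g_i=\pm e^{c+pz_i}, \tag{4}
$$

with a common sign, an affine function $c$ and $p\in\mathbb R$. Indeed, $\log|g_i|-\log|g_j|=p_{ij}(z_i-z_j)$. Summing around triangles and using (A1) shows that all $p_{ij}$ are equal. A translation of the student makes $c=0$.

For $n\ge4$, property (a) already shows that each $A_i$ is a monomial. Let $n=3$, and suppose that $|A_1|\ge2$.

The supports of $A_1$, $A_2$ and $A_1-A_2$ lie on pairwise nonparallel lines. Each term of $A_1$ either is a term of $A_2$ or has its exponent in $\operatorname{supp}(A_1-A_2)$. Each alternative holds for at most one term. Hence $A_1$ has two terms and shares exactly one with $A_2$. By (b), $A_1-A_2$ is not a monomial, so $|A_2|\ge2$.

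By symmetry, every $A_i$ has two terms, and each pair shares exactly one. This leaves two configurations.

*Configuration 1: $A_i=g_0+g_i$.* By (b), equation (4) holds with $p\ne0$, and we take $c=0$. By (a), for each $i$ the exponent of $g_0$ can be written as $\sum_l\mu_lW_l$ with $\sum_l\mu_l=p$ and $\mu_i=p$. By (A1), a representation with prescribed coefficient sum is unique. Hence $3p=p$, a contradiction.

*Configuration 2: $A_i=\sum_{j\ne i}g_j$.* By (b), (4) and positivity, we may take $g_j=y_j^p$ with $p\ne0$. On $V$,

$$
Q'=(y_1+y_2)(y_2^p+y_3^p).
$$

Thus $(1+p)W_2$ is selected on $V$. By symmetry, $(1+p)W_1$ and $(1+p)W_3$ are also student gate vectors. If $p\ne-1$, neither is selected on $V$. This contradicts (R2), because $(1+p)W_2\xi$ lies strictly between their values at $\xi$.

If $p=-1$, then $Q'[0]=1$ on every chamber, while $P'_x[0]$ is the output of the teacher's second-ranked expert. This contradicts (R1) at a crossing where that expert changes.

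**Step 3.** By Step 2 and (4), we may assume that $A_i=y_i^p$. On $V$, the selected gate vectors are $(p+1)W_1$ and $pW_1+W_2$. The vector $pW_2+W_1$ is selected elsewhere. If $p\notin\{0,1\}$, it differs from both. Then (R2) gives $(p-1)(W_1-W_2)\xi\ge0$, so $p>1$.

If $p=1$, take a crossing where experts 1 and 2 tie for first place. The coefficient $Q'[W_1+W_2]$ equals $e^{b_1+b_2}$ on both sides. The corresponding coefficients of $P'_{x_0}$ are $e^{b_1+b_2}\mathcal E_2(x_0)$ and $e^{b_1+b_2}\mathcal E_1(x_0)$. This contradicts (R1). Hence $p=0$ or $p>1$.

**Step 4.** Put $\psi=\phi$ if $k\ge3$ or $p=0$, and $\psi=\phi^{[p]}$ otherwise. The gate vectors of $\psi$ are distinct. On every chamber, $Q'$ and $P'_x$ equal the corresponding sums of $\psi$.

By (R1), each expert $\alpha$ of $\psi$ corresponds to a fixed set $J_\alpha$ of student experts with the same gate vector. This set is selected on exactly the chambers where $\alpha$ is selected. All other student experts are dead.

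Each $\alpha$ switches at some crossing. By (W), all members of $J_\alpha$ therefore have the same score, which must be $z_\alpha-\log|J_\alpha|$. If $\alpha$ and $\beta$ switch at the same crossing, then $z_\alpha=z_\beta$ there, so (W) gives $|J_\alpha|=|J_\beta|$.

In $\phi$, any two experts switch together somewhere. In $\phi^{[p]}$, the experts $(i,i),(i,j),(j,i),(j,j)$ switch together where $i$ and $j$ tie for first place. Hence all $|J_\alpha|$ equal one number $q$, and $k'=qk$. Comparing numerators shows that the mean of the experts in $J_\alpha$ equals $\mathcal E_\alpha$ on the chambers where $\alpha$ is selected. After translating by $\log q$, we obtain a $q$-fold clone of $\psi$.

**Step 5.** Suppose that $\psi=\phi$ and that a dead expert has gate vector $u$. Its score is everywhere at most the second largest of the $z_i$.

In the span of the gate differences, choose $\xi_i$ with $(W_i-W_j)\xi_i=1$ for all $j\ne i$. The sum $\sum_i\xi_i$ is orthogonal to every gate difference, so it is zero. Moving to infinity along $\xi_i$ gives

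$$
(u-W_1)\xi_1\le-1,\qquad (u-W_1)\xi_i\le0\quad(i\ne1).
$$

Adding these inequalities gives $0\le-1$. Hence there are no dead experts. ∎

### C.3 Proof of Theorem 4.3

**Step 1.** An equivalent student of effective size $N$ divides $\mathbb R^d$ into $N$ closed convex cells with nonempty interiors, each being the set where one score is maximal. The interior of a cell cannot meet two regions $K_i$. Otherwise it would contain a crossing at which the teacher jumps, although the student is continuous there. Each $\overline K_i$ is therefore a union of cells.

Let $s$ be the number of regions containing at least two cells. If $s=0$, then $N=n$.

Suppose that $\overline K_i$ is subdivided and $\overline K_j$ is not. Some cell in $\overline K_i$ contains a relatively open part of the wall $F_{ij}=\overline K_i\cap\overline K_j$. Its score agrees with that of the cell $\overline K_j$ on the whole hyperplane, so it contains all of $F_{ij}$.

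In the coordinates $z_i-z_l$, the region $\overline K_i$ is an orthant times a linear space. It is thus the convex hull of any two of its walls, and none of its cells contains two walls. Hence it has at least $n-s$ cells. For $1\le s\le n$, we obtain

$$
N\ge(n-s)+s\max(2,n-s)\ge2n-2 .
$$

**Step 2.** Put $t_j=z_n-z_j$ for $j<n$, and fix $M\ge0$. Let $\ell_1,\dots,\ell_M$ be the tangent lines to $t\mapsto e^{-t}-1$ at $1,\dots,M$. Their slopes lie in $(-1,0)$ and their intercepts are negative.

Define a student by attaching $\mathcal E_j$ to the score $-2t_j$, and $\mathcal E_n$ to each of the scores $-t_j$ and $\ell_a(t_1)$.

If $\min_jt_j<0$, the largest score is $-2\min_jt_j$, and the student uses the same expert as the teacher. If $\min_jt_j>0$, both use $\mathcal E_n$. The layers are therefore equivalent.

The scores $-2t_j$ and $-t_j$ each win on an open set near $t=0$. The score $\ell_a(t_1)$ wins near $t=(a,\dots,a)$. The effective size is thus $2n-2+M$. ∎

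### C.4 Proof of Theorem 4.4

On a chamber, $\mathcal M_k$ is a dense layer with experts $\mathcal E_0+\mathbf 1_{i\in T}\mathcal E_i$, and likewise for the student. The denominators $Q$ and $Q'$ do not depend on the chamber.

Take a crossing $x_0$ at which the teacher's experts $a$ and $b$ switch. At least one of $\mathcal E_a(x_0)$ and $\mathcal E_b(x_0)$ is nonzero. On the side where that expert is selected, the dense experts with indices $a$ and $b$ differ at $x_0$. Lemma A.1 therefore gives $Q'=AQ$, and its first claim gives $P'_{x_0}=AP_{x_0}$ on both sides.

Subtract these two identities. The shared experts cancel, and (W) shows that the nonzero sum

$$
A\big(\mathcal E_a(x_0)y_a-\mathcal E_b(x_0)y_b\big)
$$

is supported on a line parallel to $W_a-W_b$. By (F2), so is $A$. This holds for every pair $a\ne b$, so $A$ is a monomial and $\operatorname{supp}Q'$ is a translate of $W$. ∎

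## D Proof of Corollary 5.1

**Part 1.** The number of experts determines which case of Theorem 4.2 applies, so both students fall under the same case. Match their experts by their labels in $\phi$ or $\phi^{[p]}$, and match dead experts arbitrarily. Since the scores are distinct, reordering preserves each function almost everywhere.

Scores of the form $c+z_i$, or $c+pz_i+z_j$ with $p>1$, keep their form under interpolation. In the second case, a dead score $\ell$ satisfies $\ell<c+pz_{(1)}+z_{(2)}$ almost everywhere, where $z_{(1)}\ge z_{(2)}$ are the two largest teacher scores. This inequality is preserved under interpolation.

The selection regions do not depend on $(c,p)$, and matched experts agree on them. The loss is therefore zero along the segment.

**Part 2.** Since $2n-1<\binom{n+1}2$, Theorem 4.1 shows that every zero-loss student with $2n-1$ experts has gate set $S+W$. We have $|S|\le2$, because three translates of $W$ already cover at least $3n-3$ points. If $|S|=2$, the two translates must overlap. The gate set is therefore a translate of $W$ or of some $\{W_a,W_b\}+W$.

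Consequently, the tuple $(W'_j-W'_1)_j$ takes finitely many values on the zero-loss set, so it is constant along any continuous zero-loss path.

The students $(y_1+y_2)*\phi$ and $(y_1+y_3)*\phi$ both have $2n-1$ experts. The convex hulls of their gate sets are Minkowski sums of the same simplex with two nonparallel segments. These hulls are not translates of each other, so no zero-loss path joins the two students under any permutation. ∎
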